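\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mypara}[1]{\vspace{0.1cm}\noindent\textbf{#1}}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Exact Limits of Finite-Memory Safe Policy Transfer\\ with Successor Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what can be guaranteed when a policy for a constrained task is assembled from the successor features of source policies, with no transition model and no further learning. Drawing one of $M$ sources at the start of an episode takes $M$ memory states. We prove that, in the worst case over long-horizon environments with the given source values, no controller with $M$ memory states does better. This holds for every list of source values and for the reward and all $K$ constraints at once, with error $N/n$ for $N$ sources and depth $2n$. It remains true when the sources are optimal at every state for their own Lagrangians, provided that their values are interior and untied. If the library solves every linear task, the $M$ sources are replaced by $M$ edges of the value polytope, up to an arbitrarily small perturbation of that polytope. In these last two results we do not bound the depth. As a consequence, the worst-case constraint violation has order $\min\{1,\sqrt{\log(K/M)/M}\}$ once $K/M$ exceeds an absolute constant. The lower bounds use the reward and the utilities as the only features.
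\end{abstract}

\section{Introduction}

Successor features (SFs)~\cite{barreto} let an agent evaluate its old policies on a new task without acting. This is especially useful when the new task is a Constrained Markov Decision Process (CMDP)~\cite{altman}, where trial and error may itself be unsafe. Feng, Zhang, Bi and Soh~\cite{feng} built a transfer method, \textsc{SFT-CoP}, on this observation. It estimates a dual variable from mixtures of the source policies and applies generalized policy improvement (GPI) to the resulting Lagrangian. Their bound controls a weighted sum of reward and safety. They leave open a stronger bound and a guarantee for stochastic policies.

A safety requirement calls for a separate guarantee on each constraint. One way to obtain it is a \emph{lottery}: draw a source at the start of the episode and follow it. A lottery makes no attempt to improve on the sources, and it reads the SFs only at the initial state. One would expect more from a controller that consults the SFs at every state, randomizes its actions and updates its memory as it goes.

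We show that this freedom adds nothing to the worst-case guarantee at long horizons. For every list of source values and every $M$, the guarantees available with $M$ memory states are exactly those of lotteries over $M$ sources. Thus a stationary policy can promise no more than the best single safe source, even with the exact dual variable. Earlier work rules out fixed scalarizations~\cite{calvo}. Our result covers all finite-state controllers and identifies the whole attainable region, instance by instance. The contributions are:
\begin{itemize}
\item The exact region for arbitrary source values, proved with explicit deterministic environments of polynomial size (Prop.~\ref{p:general});
\item The same region for sources that are optimal at every state, under a non-degeneracy assumption (Prop.~\ref{p:optimal}), and the region for libraries that solve every linear task, up to a small perturbation (Prop.~\ref{p:complete}). The depth in these two lower bounds is finite but not explicit;
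\item Matching bounds on the violation of $K$ constraints with $M$ memory states, when $K/M$ is at least a large constant (Prop.~\ref{p:rate}).
\end{itemize}
All results concern transfer from a fixed library, without a model.

\section{Preliminaries}

This section fixes the information and the memory available to the agent.

\mypara{Constrained MDP}. An \emph{environment} has finitely many states and actions, a transition function $p$, an initial state $s_0$, a discount $\gamma\in(0,1)$ and features $\phi\in\R^D$, where $D=K+1$. The available actions may depend on the state. Coordinate $0$ of $\phi$ is the target reward, and coordinates $1,\dots,K$ are the utilities. The normalized value of a policy is the vector $V^\pi=(1-\gamma)\E_\pi\sum_t\gamma^t\phi(s_t,a_t,s_{t+1})$. The target task is
\begin{equation*}
\max_\pi V_0^\pi\quad\text{s.t.}\quad V_k^\pi\ge\tau_k,\quad k=1,\dots,K.
\end{equation*}
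Vector inequalities are coordinatewise. Distances between values are in the maximum norm.

Our hard environments have a \emph{depth} $H$. Their features vanish before time $H$. At time $H$ the process is in an absorbing state with feature $\gamma^{-H}z$, where $z\in[0,1]^D$ is the \emph{outcome}. An outcome decided earlier is carried to time $H$ by states with a single action. So $V^\pi$ is the expected outcome for every $\gamma$, and the features lie in $[0,2]^D$ whenever $1/(1-\gamma)\ge 2H$.

\mypara{Successor features}. The SFs $\psi^\pi(s,a)$ are the value of taking $a$ at $s$ and then following $\pi$. A \emph{library} is a collection of stationary source policies $\pi_j$ together with their exact SFs at all state-action pairs. Its \emph{profile} is the list of values $y_j=V^{\pi_j}$. Environments are \emph{indistinguishable} if they differ only in $p$ and have the same library.

\mypara{Transfer with finite memory}. An \emph{$M$-state controller} consists of an initial distribution on $[M]=\{1,\dots,M\}$ and a kernel $q(a,m'\mid s,m)$, which draws the action and the next memory state. For $M=1$ it is a stationary stochastic policy. A \emph{transfer rule} maps the library, the thresholds and everything about the environment except $p$ to a controller. It therefore returns the same controller on indistinguishable environments. Its computation is unrestricted, but random bits that are kept during an episode count as memory. With a fixed library, the greedy policy of~\cite{feng} is a one-state controller, even if its dual variable is re-estimated at every state.

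\section{Limits of policy transfer for CMDPs}

For a profile $y=(y_1,\dots,y_N)$, define the closed set
\begin{equation*}
L_M(y)=\bigcup_{1\le|J|\le M}\big(\conv\{y_j:j\in J\}-\R^D_{\ge0}\big).
\end{equation*}
A lottery over at most $M$ sources guarantees any chosen point of $L_M(y)$ in every environment with profile $y$. The best safe reward obtainable in this way is
\begin{equation}\label{eq:opt}
\OPT_M=\max\{z_0: z\in L_M(y),\ z_k\ge\tau_k\ \forall k\in[K]\}.
\end{equation}
For $M\ge K+1$, this equals the optimum over all mixtures of sources, because a basic solution of that linear program has at most $K+1$ nonzero weights. That program is the relaxation used for dual estimation in~\cite{feng}.

\subsection{Arbitrary source policies}

Our first result is a converse that needs no assumption on the profile.

\begin{proposition}\label{p:general}
Let $y_1,\dots,y_N\in[0,1]^D$ and $n\ge1$. There is a finite family of indistinguishable deterministic environments of depth $2n$, with profile $y$ and with outcomes in $\{0,y_1,\dots,y_N\}$, that has the following property. For every $M$ and every $M$-state controller, the value $V$ of the controller in some member satisfies
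\begin{equation*}
V-\tfrac Nn\one\in L_M(y).
\end{equation*}
\end{proposition}

All proofs are in Appendix~\ref{app}. Suppose that an $M$-state rule is safe and earns at least $\rho$ in every environment with profile $y$. Letting $n\to\infty$ gives $(\rho,\tau_1,\dots,\tau_K)\in L_M(y)$. Hence \emph{$\OPT_M$ is exactly the best worst-case reward of safe transfer with $M$ memory states}. If~\eqref{eq:opt} is infeasible, no such rule is always safe. For a given discount and features bounded by $2$, the error in Prop.~\ref{p:general} is $O(N(1-\gamma))$.

In these environments every policy is dominated by a mixture of sources. The dual problem over mixtures is therefore the true dual problem, and the rule knows the optimal dual variable. An optimal stationary policy also exists in each member. It is obtained by averaging occupation measures, which the SFs do not determine.

\subsection{Sources that are optimal at every state}

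The sources in Prop.~\ref{p:general} can be optimal from $s_0$, but they may behave badly off their own trajectories. Converged $Q$-learning gives more, namely optimality at every state. We next show that this does not enlarge the region. Let $W_j$ be a nonempty compact set of probability vectors in $\R^D$. It represents the normalized Lagrangian weights of the tasks solved by source $j$.

\begin{assumption}\label{a:strict}
(Interior, untied profile). For each $j\in[N]$, we have $y_j\in(0,1)^D$, and $w\cdot y_j>w\cdot y_k$ for all $w\in W_j$ and $k\ne j$.
\end{assumption}

\begin{proposition}\label{p:optimal}
Let Assumption~\ref{a:strict} hold, and let $M\ge1$ and $\epsilon>0$. There is a finite family of indistinguishable finite-depth environments with profile $y$ such that:
\begin{enumerate}
\item[(a)] in every member, $\pi_j$ is optimal at every state for every reward $w\cdot\phi$ with $w\in W_j$;
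\item[(b)] every $M$-state controller has $V-\epsilon\one\in L_M(y)$ in some member.
\end{enumerate}
\end{proposition}

The difficulty is that optimal values can record the agent's choices. Neglecting an objective lowers its optimal value, and a controller can read this from the SFs and use it as extra memory. The proof works with the controller's worst-case value, which is a convex function of the current table of source values. A small test near a point of differentiability shows that all scalarizations that rely on the same memory state are bounded by the same source.

The sets $W_j$ may cover all but an arbitrarily small fraction of the weights. The region does change when nothing is left out. Call a library \emph{complete} if, for every $w\in\R^D$, it contains a policy that is optimal at every state for $w\cdot\phi$. The convex hull $P$ of its profile is then the polytope of all attainable values. Let $E_M(P)$ be the union, over all choices of at most $M$ edges of $P$, of the convex hull of the chosen edges.

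\begin{proposition}\label{p:complete}
Let $P\subset[0,1]^D$ be a polytope of dimension at least one, and let $M\ge1$.
\begin{enumerate}
\item[(a)] From any complete library with value polytope $P$, and for any $z\in E_M(P)$, one can construct an $M$-state controller with value $z$.
\item[(b)] For every $\epsilon>0$ there is a finite family of indistinguishable finite-depth environments, with a complete library and a value polytope within Hausdorff distance $\epsilon$ of $P$, such that the value of every $M$-state controller is within $\epsilon$ of $E_M(P)$ in some member.
\end{enumerate}
\end{proposition}

Every point of $E_M(P)$ is the value of a lottery over at most $2M$ sources. In this sense, solving every linear task in advance is worth at most a factor of two in memory.

\subsection{Memory and constraint violation}

These characterizations reduce approximate safety to sparse approximation.

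\begin{proposition}\label{p:rate}
There are absolute constants $c,C>0$ such that the following holds whenever $K\ge CM$. Put $\Delta=\min\{1,\sqrt{\ln(K/M)/M}\}$.
\begin{enumerate}
\item[(a)] For any profile in $[0,1]^D$ and any mixture of sources with value $z$, some lottery over at most $M$ sources has value at least $z-C\Delta\one$.
\item[(b)] There are indistinguishable finite-depth environments, and thresholds met by a mixture of their sources, such that every $M$-state controller violates some constraint by at least $c\Delta$ in some member. The library can be taken complete.
\end{enumerate}
\end{proposition}

For a fixed small tolerance $\epsilon$ and large $K$, it follows that $\Theta(\epsilon^{-2}\log K)$ memory states are necessary and sufficient.

\section{Related work}

\mypara{Transfer with successor features}. SFs and GPI are due to Barreto et al.~\cite{barreto}. Universal SFs~\cite{borsa} and coverage-set constructions~\cite{alegre} aim at solving every linear task, and complete libraries idealize that goal. The closest work to ours is~\cite{feng}. Our results are consistent with its Lagrangian bound and limit any attempt to split that bound into separate guarantees. Girstl et al.~\cite{girstl} also combine SFs with Lagrangian relaxation, tuning the multiplier by interaction. Bagatella et al.~\cite{bagatella} show that an exactly trained continuum of entropy-regularized policies contains a near-optimal Markov policy for every differentiable utility. In that setting the required stochastic policy is already a source.

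\mypara{Safety and mixed policies}. Calvo-Fullana et al.~\cite{calvo} show that fixed multipliers can fail to induce a feasible policy, and they augment the state with evolving multipliers. Lotteries are a standard output of constrained RL algorithms~\cite{le,miryoosefi}. Roijers et al.~\cite{roijers} study the difficulty of executing a chosen value vector under stochastic transitions.

\mypara{Finite memory}. Recent work proves memory requirements for hidden domains with incompatible optimal actions~\cite{yamin} and for POMDPs~\cite{kutay}. Bovy et al.~\cite{bovy} relate finite-state control in multiple environments to nonnegative rank. We know of no earlier characterization of the guarantees available from a given SF profile.

\mypara{Techniques}. Convexity by splitting comes from Aumann and Maschler~\cite{aumann}. Passing to linear minorants of a worst-case guarantee is in the spirit of Carroll~\cite{carroll}. The principle that $M$ states support at most $M$ persistent behaviors is familiar from nonhomogeneous Markov chains~\cite{sonin}. The policy in Prop.~\ref{p:complete}(a) balances best and worst values, as in Hurwicz's criterion. The sparse approximation rates in Prop.~\ref{p:rate} belong to an established literature~\cite{althofer,lipton,klein,reis}. Our addition there is that the lower bound applies to all $M$-state controllers.

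\section{Examples}

In place of experiments, we evaluate the results on two profiles.

\mypara{Does the exact dual variable suffice for stationary transfer?} No. Take $K=1$, $y_1=(1,0)$, $y_2=(0,1)$ and $\tau_1=1/2$. In every environment of Prop.~\ref{p:general}, the optimal dual variable is $\lambda^*=1$ and the optimal reward is $1/2$. One remembered coin flip attains it. Every stationary policy has reward at most $2/n$ or utility at most $2/n$ in some member.

Now take $y_1=(1-\eta,\eta)$ and $y_2=(\eta,1-\eta)$ with $\eta$ small. By Prop.~\ref{p:optimal}, the reward or the utility can be forced down to $\eta+\epsilon$. This holds even if the library is optimal at every state for every multiplier $\lambda\ge0$ outside $(1-\eta,1+\eta)$.

\mypara{What does each memory state buy?} Suppose that source $j\in[K]$ has reward $1$, utility $0$ for constraint $j$, and utility $1$ for the others. An additional idle source has reward $0$ and all utilities equal to $1$. With thresholds $1-1/K$, a safe lottery puts weight at most $1/K$ on each productive source. The best reward that a safe rule can guarantee is therefore exactly $(M-1)/K$ for $M<K$, and $1$ for $M\ge K$.

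\section{Conclusions and Future Work}

At long horizons, the worst-case value of safe transfer from a given profile is a linear program with a support constraint, and the permitted support size is the number of memory states. Optimality of the sources at every state leaves this unchanged for interior, untied profiles. A complete library replaces sources by edges.

The lower bounds do not cover continued learning on the target, or features rich enough to reveal occupation measures. Props.~\ref{p:optimal} and~\ref{p:complete}(b) use compactness and give no bound on the depth or the number of states. Finding such bounds, treating tied profiles in Prop.~\ref{p:optimal}, and determining the best error in Prop.~\ref{p:general} remain open.

\appendices
\section{Proof of theoretical results}\label{app}

\subsection{Proof of Proposition 1}

\begin{proof}
We define an environment $\mathcal E_J$ for each $J\subseteq[N]$. There are hubs $h_1=s_0,h_2,\dots,h_n$, exits $o_{t,j}$ for $t\le n$, and passages $c_{t,j}$ for $t<n$, where $j\in[N]$. Each of these states has action set $[N]$.
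\begin{itemize}
\item At $h_t$, action $j$ leads to $o_{t,j}$ if $j\in J$ or $t=n$, and to $c_{t,j}$ otherwise.
\item At $o_{t,j}$, action $j$ gives outcome $y_j$.
\item At $c_{t,j}$, action $j$ leads to $h_{t+1}$.
\item Any other action at an exit or passage gives outcome $0$.
\end{itemize}
Source $\pi_k$ always plays $k$, so it obtains $y_k$ from every hub. Playing $j$ at a hub and then following $\pi_k$ gives $y_k$ if $j=k$ and $0$ otherwise, for every $J$. The transitions at other states do not depend on $J$. Thus all members have the same SFs and have profile $y$.

Fix a controller and run it in $\mathcal E_\emptyset$. Let $m_t$ and $a_t$ be its memory and action at $h_t$, if that hub is reached. Call round $t$ \emph{fresh} if $h_t$ is reached and $a_t\notin\{a_1,\dots,a_{t-1}\}$. A run has at most $N$ fresh rounds. Hence some fixed $t$ is fresh with probability at most $N/n$.

For each $m\in[M]$, draw $j(m)$ from the action distribution at $(h_t,m)$, independently of the run. Given the history on arrival at $h_t$, including $m_t$, the variable $j(m_t)$ has the law of $a_t$. By averaging, some fixed choice of the $j(m)$ satisfies
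\begin{equation*}
\Pr\big[h_t\text{ reached},\ j(m_t)\notin\{a_1,\dots,a_{t-1}\}\big]\le N/n .
\end{equation*}
Put $J=\{j(m):m\in[M]\}$. The runs in $\mathcal E_J$ and $\mathcal E_\emptyset$ can be coupled until an action in $J$ is played at a hub, at which point the former exits. So $h_t$ is reached in $\mathcal E_J$ with probability at most $N/n$. If it is not reached, the outcome is $0$ or some $y_j$ with $j\in J$. Since all outcomes lie in $[0,1]^D$, the vector $V-(N/n)\one$ is dominated by a point of $\conv\{y_j:j\in J\}$.
\end{proof}

\subsection{Proof of Proposition 2}

We first prove two lemmas in a form that also serves Prop.~\ref{p:complete}.

\mypara{Tables}. Let $Y$ be a compact convex set in a Euclidean space, and call its points \emph{tables}. Each source $j$ has a set $W_j\subset\R^D$ and an affine map $v_j:Y\to[0,1]^D$. Each table $x$ has an \emph{ending}. This is a random finite set $R\subset[0,1]^D$ with finitely many possible values, together with elements $v_j(x,R)\in R$. We require that $v_j(x,R)$ maximizes every $w\in W_j$ over $R$, and that $\E\,v_j(x,R)=v_j(x)$. Fix a table $x_0$ in the relative interior of $Y$.

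A pair of tables $(x^1,x^2)$ is a \emph{menu for $x$} if, for every $j$,
\begin{itemize}
\item $v_j(x^a)=v_j(x)$ for at least one $a\in\{1,2\}$, and
\item $w\cdot v_j(x^a)\le w\cdot v_j(x)$ for both $a$ and all $w\in W_j$.
\end{itemize}
A pair $(d^1,d^2)$ of directions parallel to $Y$ is a \emph{trade} if $(x+\delta d^1,x+\delta d^2)$ is a menu for $x$ whenever $\delta>0$ and the three points lie in $Y$. Write $\ell'$ for the linear part of an affine function $\ell$ on $Y$. Call $\ell$ \emph{admissible} if
\begin{equation*}
\max\{\ell'(d^1),\ell'(d^2)\}\ge0\quad\text{for every trade }(d^1,d^2).
\end{equation*}

\mypara{Trees}. A finite \emph{tree from $(t,x)$} is defined recursively. Write $x=\sum_k\alpha_kx_k$ as a finite convex combination of tables, and draw $k$ with probability $\alpha_k$. Then do one of two things, fixed in advance for each $k$.
\begin{itemize}
\item Draw $R$ from the ending of $x_k$ and enter a \emph{terminal node} of type $(t,x_k,R)$. The agent chooses the outcome from $R$.
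\item Enter a \emph{menu node} of type $(t,x_k,x^1,x^2)$, where $(x^1,x^2)$ is a menu for $x_k$. Action $a\in\{1,2\}$ is followed by a tree from $(t+1,x^a)$.
\end{itemize}
An \emph{anonymous} controller consists of a distribution $b_0$ on $[M]$ and a kernel $q_\sigma(a,m'\mid m)$ for each type $\sigma$. Let $X(T,b)$ be its expected outcome in the tree $T$ when the initial memory has law $b$. Let $\mathcal C$ be the closure of the set of all $X(T,b_0)$ with $T$ a tree from $(1,x_0)$. A mixture of trees is a tree, so $\mathcal C$ is compact and convex.

\begin{lemma}\label{l:compact}
Let $Z\subset\R^D$, and suppose that $\mathcal C$ meets $Z$ for every anonymous $M$-state controller. For every $\epsilon>0$ there is a finite family of indistinguishable finite-depth environments with these properties. Source $j$ has value $v_j(x_0)$ and is optimal at every state for every $w\in W_j$. The value of every $M$-state controller is within $\epsilon$ of $Z$ in some member.
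\end{lemma}

\begin{proof}
A \emph{labeled tree} is a tree from $(1,x_0)$ whose nodes carry distinct positive integers. A \emph{labeled controller} consists of $b_0$ and a kernel $q_{\sigma,i}$ for each type $\sigma$ and label $i$. By Tychonoff's theorem, labeled controllers form a compact space. For each labeled tree $T$, let $U_T$ be the set of controllers whose expected outcome in $T$ is at distance less than $\epsilon$ from $Z$. It is open, since the expected outcome is a polynomial in finitely many coordinates.

These sets cover the space. Given a labeled controller, let $q_\sigma$ be a subsequential limit of $(q_{\sigma,i})_{i\ge1}$. This defines an anonymous controller, which in some tree comes within distance less than $\epsilon$ of $Z$. Give the nodes of that tree distinct labels $i$ for which $q_{\sigma,i}$ is sufficiently close to $q_\sigma$. The labeled controller then lies in $U_T$. Fix a finite subcover.

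We build one environment for each tree in the subcover. The common states are $s_0$, all pairs $(\sigma,i)$ occurring in these trees, and the finitely many auxiliary states described next. In the environment for $T$, the single action at $s_0$ starts $T$, and the nodes of $T$ have the transitions of $T$. At a menu node of type $(t,x,x^1,x^2)$ outside $T$, action $a$ draws $R$ from the ending of $x^a$ and leads to a terminal node of type $(t+1,x^a,R)$ with label $0$. All outcomes are carried to a common depth $H$.

At a menu node, source $j$ plays the first $a$ with $v_j(x^a)=v_j(x)$. At a terminal node it chooses $v_j(x,R)$. Since $v_j$ is affine, backward induction shows that action $a$ at a menu node, followed by source $j$, has expected outcome $v_j(x^a)$ in every member. Likewise the value at $s_0$ is $v_j(x_0)$. So the SFs are common to all members. For $w\in W_j$, source $j$ is greedy for its own action values at every state, and is therefore optimal.

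Finally, a controller on this state space induces a labeled controller. Take $b_0$ to be the law of the memory after the first step, and choose the unused kernels arbitrarily. This controller lies in some $U_T$ of the subcover.
\end{proof}

\begin{lemma}\label{l:tangent}
Fix an anonymous $M$-state controller and a finite set $\Omega\subset\R^D$. There are affine functions $\ell_w$, $w\in\Omega$, and a partition of $\Omega$ into at most $M$ classes such that:
\begin{enumerate}
\item[(i)] $\ell_w(x_0)\ge\min_{z\in\mathcal C}w\cdot z$;
\item[(ii)] $\ell_w(x)\le\E\max_{z\in R}w\cdot z$ for all $x\in Y$, where $R$ is the ending of $x$;
\item[(iii)] every convex combination of functions $\ell_w$ from one class is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: convex guarantees.} Define
\begin{equation*}
f_w^t(x,b)=\inf_Tw\cdot X(T,b),\qquad G_w^t(x)=\sup_bf_w^t(x,b),
\end{equation*}
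where $T$ ranges over trees from $(t,x)$. Mixing trees shows that $f_w^t$ is convex in $x$, and hence so is $G^t_w$. Offering the menu $(x,x)$ changes only the time and the law of the memory, so $G_w^t\le G_w^{t+1}$. The limit $G_w=\lim_tG_w^t$ is bounded and convex. It satisfies (i) because $G_w(x_0)\ge f_w^1(x_0,b_0)$. It satisfies (ii) because a tree may end at once.

Suppose that menus are offered from $(t,x)$, with initial memory law $b$, until a bounded stopping time $\nu$ that depends only on the actions. Let $x_\nu$ be the table reached. After each stopped history, attach a nearly minimizing tree for the conditional law of the memory. This gives
\begin{equation}\label{eq:dp}
f_w^t(x,b)\le\E\,G_w(x_\nu).
\end{equation}

A finite convex function is locally Lipschitz and almost everywhere differentiable on the relative interior of its domain~\cite[Thms.~10.4, 25.5]{rockafellar}. Let $x^*$ be a relative interior point at which all $G_w$, $w\in\Omega$, are differentiable. For now, let $\ell_w\le G_w$ be the tangent at $x^*$.

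Choose times $t_n$ and laws $b_w^n$ such that, for all $w\in\Omega$,
\begin{equation*}
f_w^{t_n}(x^*,b_w^n)\ge G_w(x^*)-n^{-2}.
\end{equation*}
Pass to a subsequence on which $b_w^n\to b_w$ for all $w$. Choose $m(w)$ with $b_w(m(w))>0$, and partition $\Omega$ by the value of $m(w)$.

\emph{Step 2: a repeated trade.} Fix a trade $(d^1,d^2)$. Starting from $(t_n,x^*)$, repeatedly offer $(x+d^1/n,x+d^2/n)$ at the current table $x$. For any fixed number of steps this stays in $Y$ once $n$ is large. After actions $a_1,\dots,a_k$, the table is $x^*+S_k/n$, where $S_k=\sum_{i\le k}d^{a_i}$.

Along a further diagonal subsequence, the probability of each finite action sequence converges, for each initial memory state $m$. The limits define probability measures $P_m$ on $\{1,2\}^{\mathbb N}$. Let $Q_w=\sum_mb_w(m)P_m$. For a fixed bounded stopping time $\nu$, inequality~\eqref{eq:dp} with $b=b_w^n$ and differentiability at $x^*$ give
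\begin{equation*}
-n^{-2}\le n^{-1}\,\E\,\ell_w'(S_\nu)+o(n^{-1}).
\end{equation*}
Multiplying by $n$ and passing to the limit yields
\begin{equation}\label{eq:stop}
\E_{Q_w}\ell_w'(S_\nu)\ge0 .
\end{equation}

Let $B$ be an event determined by the first $k$ actions, and let $L\ge k$. Apply~\eqref{eq:stop} with $\nu=L$ on $B$ and $\nu=k$ otherwise. The contribution from outside $B$ does not depend on $L$, so
\begin{equation}\label{eq:cyl}
\liminf_{L\to\infty}\E_{Q_w}\big[1_B\,\ell_w'(S_L/L)\big]\ge0 .
\end{equation}
Write $S_L/L=\theta_Ld^1+(1-\theta_L)d^2$, where $\theta_L$ is the frequency of action $1$. A subsequence of $(\theta_L)$ converges weakly in $L^2(\sum_mP_m)$ to a function $\theta$ with values in $[0,1]$. Each $Q_w$ has a bounded density with respect to $\sum_mP_m$. So~\eqref{eq:cyl} implies
\begin{equation*}
\E_{Q_w}\big[1_B\,\ell_w'(\theta d^1+(1-\theta)d^2)\big]\ge0 .
\end{equation*}
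By the monotone class theorem this holds for all Borel sets $B$. Thus $\ell_w'(\theta d^1+(1-\theta)d^2)\ge0$ almost surely under $Q_w$, and hence under $P_{m(w)}$.

All $w$ in a class share the measure $P_{m(w)}$, so a single value of $\theta$ satisfies all their inequalities. It then satisfies the inequality for every convex combination of them. The partition did not depend on the trade, so (iii) holds for the tangents at $x^*$.

\emph{Step 3: moving to $x_0$.} Let $x^*\to x_0$ through common points of differentiability. The gradients stay bounded. Along a subsequence the partition is constant and the tangents converge. The limits satisfy $\ell_w\le G_w$ and $\ell_w(x_0)=G_w(x_0)$, which gives (i) and (ii). Admissibility is preserved under limits, which gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:optimal}]
Let $Y$ consist of all $x=(x_1,\dots,x_N)\in([0,1]^D)^N$ such that $w\cdot x_j\ge w\cdot x_k$ for all $j,k$ and $w\in W_j$. Put $v_j(x)=x_j$. The ending of $x$ is the set $\{x_1,\dots,x_N\}$, from which source $j$ chooses $x_j$. Take the initial table to be $y$. It is interior by Assumption~\ref{a:strict} and compactness of the $W_j$. By Lemma~\ref{l:compact}, it suffices to show that $\mathcal C$ always meets $L_M(y)$.

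Suppose that it does not. For each $J$ with $1\le|J|\le M$, strict separation gives a vector $w_J$, necessarily nonnegative, such that
\begin{equation}\label{eq:sep}
\min_{z\in\mathcal C}w_J\cdot z>\max_{j\in J}w_J\cdot y_j\ge0 .
\end{equation}
Apply Lemma~\ref{l:tangent} to these vectors.

For $k\in[N]$ and $z\in\{0,y_1,\dots,y_N\}$, let $d_{k,z}$ be the direction that changes entry $k$ by $z-y_k$ and leaves the other entries fixed. We have $w\cdot(z-y_k)\le0$ for $w\in W_k$. Hence $(d_{k,z},d_{k',z'})$ is a trade whenever $k\ne k'$. For admissible $\ell$, the set
\begin{equation*}
A(\ell)=\{k:\ell'(d_{k,z})<0\text{ for some }z\}
\end{equation*}
therefore has at most one element.

Let $\mathcal L$ be the convex hull of the functions in one class. By (i), (ii) and~\eqref{eq:sep}, each $\ell\in\mathcal L$ satisfies $\ell(y)>0\ge\ell(0,\dots,0)$. Since $-y=\sum_kd_{k,0}$, the set $A(\ell)$ is nonempty. The sets $\{\ell\in\mathcal L:k\in A(\ell)\}$ are thus disjoint, relatively open, and cover $\mathcal L$. By connectedness there is a single $j$ with $A(\ell)=\{j\}$ throughout $\mathcal L$. Since $(y_j,\dots,y_j)-y=\sum_{k\ne j}d_{k,y_j}$, every $w$ in the class satisfies
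\begin{equation*}
\min_{z\in\mathcal C}w\cdot z\le\ell_w(y)\le\ell_w(y_j,\dots,y_j)\le w\cdot y_j .
\end{equation*}
Collect these indices, one for each class, into a set $J$. Then $|J|\le M$, and $w_J$ belongs to one of the classes. This contradicts~\eqref{eq:sep}.
\end{proof}

\subsection{Proof of Proposition 3}

For part (b) we use different tables. Let $R_1,\dots,R_l$ be nonempty finite subsets of $[0,1]^D$, and let $Y$ be the probability simplex in $\R^l$. The ending of $x$ is $R_k$ with probability $x_k$. There is one source for each $u\in\R^D$, with $W_u=\{u\}$. It chooses the element of $R_k$ that maximizes $(u\cdot z,z_0,\dots,z_K)$ lexicographically. Its mean $v_u(x)$ is the lexicographic maximizer over the Minkowski sum $P(x)=\sum_kx_k\conv R_k$.

Write $h_R(u)=\max_{z\in R}u\cdot z$, and put $h_d=\sum_kd_kh_{R_k}$ for a direction $d$. If $\max\{h_{d^1},h_{d^2}\}\equiv0$, then $P(x)$ is the convex hull of $P(x+\delta d^1)\cup P(x+\delta d^2)$, so $(d^1,d^2)$ is a trade. In particular, if $h_d\equiv0$, the trades $(d,d)$ and $(-d,-d)$ give $\ell'(d)=0$ for every admissible $\ell$.

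The list $R_1,\dots,R_l$ will include the vertex set of each nonempty face of $P$, including $P$ itself. We identify a face with the corresponding vertex of $Y$.

\begin{lemma}\label{l:edge}
The list can be chosen, depending only on $P$, so that the following holds. For every convex set $\mathcal L$ of admissible functions there is an edge $[v,v']$ of $P$ such that $\ell(P)\le\max\{\ell(v),\ell(v')\}$ for all $\ell\in\mathcal L$.
\end{lemma}

\begin{proof}
Let $P$ have $n_e$ edges. Fix a face $F$ of dimension at least two, and let $\Lambda$ be the linear space parallel to $F$. For each facet $F'$ of $F$, let $U_{F'}$ be the set of unit vectors in $\Lambda$ all of whose maximizers over $F$ lie in $F'$. These open sets cover the unit sphere of $\Lambda$. Let $\beta$ be a Lebesgue number of this cover.

Choose a complete simplicial fan in $\Lambda$ that refines the hyperplanes orthogonal to differences of vertices of $F$. Subdivide it until each cone meets the sphere in a set of diameter at most $\mu$, where $\mu<\beta/(2n_e)$. For each unit generator $r$ of the fan, let $\chi_r$ be linear on each cone, equal to $1$ at $r$, and equal to $0$ at the other generators. Extend $\chi_r$ to $\R^D$ by orthogonal projection.

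Adding a large multiple of $\sum_a|a\cdot u|$, over the normals $a$ of the walls of the fan, makes $\chi_r$ convex. So $\chi_r$ is a difference of support functions of two polytopes. Scale and translate both polytopes equally into $[0,1]^D$, and add their vertex sets to the list. There is then a direction $d_r$ with $h_{d_r}=-\chi_r$. Doing this for all $F$ and $r$ completes the list.

For a nonempty face $G$ of $F$, the function $h_F-h_G$ is nonnegative, depends only on the projection to $\Lambda$, and is linear on each cone. It equals $\sum_r(h_F-h_G)(r)\chi_r$. Hence, for admissible $\ell$,
\begin{equation}\label{eq:face}
\ell(G)-\ell(F)=\sum_r(h_F-h_G)(r)\,\ell'(d_r).
\end{equation}
Let $A_F(\ell)=\{r:\ell'(d_r)<0\}$. If $r$ and $r'$ share no cone, then $\chi_r\chi_{r'}\equiv0$, so $(d_r,d_{r'})$ is a trade. Thus $A_F(\ell)$ has diameter at most $\mu$.

Suppose that the conclusion fails. For each edge $e$ of $P$, choose $\ell_e\in\mathcal L$ that violates it. Call a face $F$ of positive dimension \emph{bad} if $\ell_e(F)>\ell_e(v)$ for every edge $e$ of $F$ and both endpoints $v$ of $e$. Then $P$ is bad. Take a bad face $F$ of least dimension. It is not an edge $[v,v']$, because in that case $(v-F,v'-F)$ is a trade.

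Let $e$ and $e'$ be edges of $F$ with a common endpoint $v$. Every $\ell$ on the segment $[\ell_e,\ell_{e'}]$ has $\ell(v)<\ell(F)$. By~\eqref{eq:face}, the set $A_F(\ell)$ is nonempty, and it is contained in $A_F(\ell_e)\cup A_F(\ell_{e'})$. The two conditions that $A_F(\ell)$ meets $A_F(\ell_e)$, and that it meets $A_F(\ell_{e'})$, define nonempty relatively open sets covering the segment. Some $\ell$ satisfies both. So $A_F(\ell_e)$ and $A_F(\ell_{e'})$ are at distance at most $\mu$.

The graph of $F$ is connected. The union of the sets $A_F(\ell_e)$ over the edges of $F$ therefore has diameter at most $2n_e\mu<\beta$, and it lies in a single $U_{F'}$. On $U_{F'}$ we have $h_F=h_{F'}$. Now~\eqref{eq:face} gives $\ell_e(F')\ge\ell_e(F)$ for every edge $e$ of $F$. So $F'$ is bad, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:complete}]
(a) It suffices to attain each point of an edge $e$ by a stationary policy, since the controller can draw one of $M$ such policies at the start. Let $w$ expose $e$, with $w=0$ if $P=e$, and let $u\neq0$ be parallel to $e$. Let $\pi^\pm$ be sources that are optimal for $w\pm\delta u$, with SFs $\psi^\pm$ and state values $V^\pm(s)$. For small $\delta>0$, continuity of the optimal action values implies that both use only $w$-optimal actions. This can be checked from the library. The values $V^\pm(s_0)$ are then the endpoints of $e$.

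For $\theta\in[0,1]$, put
\begin{align*}
g(s,a)&=u\cdot\big[(1-\theta)\psi^-(s,a)+\theta\psi^+(s,a)\big],\\
g(s)&=u\cdot\big[(1-\theta)V^-(s)+\theta V^+(s)\big].
\end{align*}
For any $w$-optimal action $a$, optimality of $\pi^\pm$ gives $u\cdot\psi^+(s,a)\le u\cdot V^+(s)$ and $u\cdot\psi^-(s,a)\ge u\cdot V^-(s)$. Hence
\begin{equation*}
\E_{a\sim\pi^-(s)}\,g(s,a)\le g(s)\le\E_{a\sim\pi^+(s)}\,g(s,a).
\end{equation*}
At each state, mix $\pi^-(s)$ and $\pi^+(s)$ so that the mean of $g(s,a)$ is $g(s)$. Then $g$ solves the Bellman equation of the resulting policy $\pi$ for the reward $u\cdot\phi$, so $u\cdot V^\pi=g(s_0)$. Since $\pi$ is $w$-optimal, $V^\pi\in e$. Therefore $V^\pi=(1-\theta)V^-(s_0)+\theta V^+(s_0)$.

(b) Use the list of Lemma~\ref{l:edge}. Let $x_0$ put mass $1-\eta$ on $P$ and spread mass $\eta$ uniformly, where $0<\eta<\min\{1,\epsilon/4\}$. The polytope $P(x_0)$ is within $\eta$ of $P$. By Lemma~\ref{l:compact}, applied with $\epsilon/2$, it suffices to show that $\mathcal C$ always meets the closed $\epsilon/2$-neighborhood of $E_M(P)$.

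Suppose that it does not. For each nonempty set $I$ of at most $M$ edges, separation gives $w_I$ with $\|w_I\|_1=1$ and
\begin{equation*}
\min_{z\in\mathcal C}w_I\cdot z>\kappa_I+\epsilon/2,
\end{equation*}
where $\kappa_I\ge-1$ is the maximum of $w_I\cdot z$ over those edges. Apply Lemma~\ref{l:tangent} to these vectors. By (ii) we have $\ell_{w_I}\le1$ on $Y$, so (i) gives $(1-\eta)\ell_{w_I}(P)+\eta>\kappa_I+\epsilon/2$. Thus
\begin{equation*}
(1-\eta)\big(\ell_{w_I}(P)-\kappa_I\big)>\epsilon/2-2\eta>0 .
\end{equation*}
By (ii) again, $\ell_{w_I}(P)>\ell_{w_I}(v)$ for every endpoint $v$ of an edge in $I$. Lemma~\ref{l:edge} supplies one edge for the convex hull of each class. Taking $I$ to be the set of these edges gives a contradiction.
\end{proof}

\subsection{Proof of Proposition 4}

We use two known results. First, for $M\le D$, any point in the convex hull of a subset of $[-1,1]^D$ is within $O(\sqrt{\ln(2D/M)/M})$, in the maximum norm, of an average of $M$ points of the subset~\cite{reis}. Second, for any probability measure on $\R^N$ and any $\delta\le1/2$, some set of $O((N/\delta)\ln(1/\delta))$ points of its support meets every half-space of measure at least $\delta$. This is the $\epsilon$-net theorem~\cite{blumer}.

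\begin{proof}
Part (a) follows from the first result and the trivial bound $1$.

For (b), let $N=4M$, let $r\in[M]$, and let $\xi$ be uniform on $\{-1,1\}^N$. Fix a probability vector $\alpha$ with at most $2M$ nonzero entries, and put $x=\one/N-\alpha$. At least $2M$ entries of $x$ equal $1/N$. Among them choose $r$ disjoint groups of size $n=\lceil M/r\rceil$.

A sum $S$ of $n$ independent signs has $\E S^2=n$ and $\E S^4\le3n^2$. The Paley--Zygmund inequality and symmetry give $\Pr[S\ge\sqrt n/2]\ge3/32$. The entries outside the groups contribute a nonnegative amount to $\xi\cdot x$ with probability at least $1/2$. By independence,
\begin{equation*}
\Pr\Big[\xi\cdot x\ge\tfrac18\sqrt{r/M}\Big]\ge\tfrac12\big(\tfrac3{32}\big)^r\ge32^{-r}.
\end{equation*}
By the second result, a set of at most $C_1M64^r$ sign vectors meets all these half-spaces, where $C_1\ge1$ is an absolute constant. Take
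\begin{equation*}
r=\min\{M,\lfloor\log_{64}(K/(C_1M))\rfloor\}.
\end{equation*}
If $C\ge64C_1$, then $r\ge1$, the set has at most $K$ elements, and $\sqrt{r/M}$ is at least a constant multiple of $\Delta$.

Create one utility for each sign vector $\xi$ in the set, with value $(1+\xi_j)/2$ for source $j$. Set all remaining coordinates to $1$. Let $\bar y$ be the average of the $y_j$. Every mixture of at most $2M$ sources falls below $\bar y$ by at least $\zeta=\sqrt{r/M}/16$ in some utility.

Apply Prop.~\ref{p:complete}(b) to $P=\conv\{y_1,\dots,y_N\}$ with $\epsilon=\zeta/4$. Take as thresholds the utilities of an attainable point within $\epsilon$ of $\bar y$. A mixture of sources meets them, because the library is complete. Each point of $E_M(P)$ is a mixture of at most $2M$ of the $y_j$. So every $M$-state controller misses some threshold by at least $\zeta-2\epsilon=\zeta/2$ in some member.
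\end{proof}

\end{document}
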